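```latex
\documentclass{scrartcl}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[parfill]{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\def\bbR{\mathbb{R}}
\def\bbC{\mathbb{C}}
\def\cL{\mathcal{L}}
\def\fg{\mathfrak{g}}
\def\fh{\mathfrak{h}}
\def\fk{\mathfrak{k}}
\def\eps{\varepsilon}
\DeclareMathOperator{\grad}{Grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\SO}{SO}
\DeclareMathOperator{\im}{Im}

\title{Deep structured orthogonal networks are shallow when one commutator suffices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We study products of orthogonal matrices in which each factor is confined to a subgroup, such as block-diagonal or circulant matrices.
Suppose that two such groups alternate, and that their generators and pairwise commutators span all directions.
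We prove that beyond an explicit depth, and for every loss, the deep network has the same local minima as a one-layer network, and that all its additional critical points are strict saddles.
If the spanning condition fails, the second statement is false at every depth.
A similar dichotomy holds for any periodic architecture.
Orthogonal Monarch networks of width $p$ have no spurious local minima from depth $26p^2$ on, and alternating diagonal and circulant unitary layers satisfy the condition exactly in prime dimension.
We also determine which patterns of weight sharing keep an orthogonal network shallow.
\end{abstract}

\section{Introduction}
When does a deep network train like a shallow one?
Ablin~\cite{ablin} showed that Riemannian gradient descent on a product of orthogonal matrices moves the product exactly as if it were a single layer.
In that model each layer can already represent the whole transform, so there is no reason to use depth.

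Orthogonal layers are stacked in practice because each of them is cheap: block-diagonal up to a permutation~\cite{dao,gorbunov}, or diagonal in a fixed basis~\cite{arjovsky}.
Depth is then necessary, and one would like to know whether it creates traps.
Experiments suggest that traps disappear in deep enough networks~\cite{kiani,larocca}.
The available theory concerns random layers or random initializations~\cite{you,anschuetz}, appends new layers during training~\cite{tsvelikhovskiy}, or assumes that the product map has a surjective differential everywhere~\cite{wiedmann}.
For the architectures above this assumption fails at every depth, and singular points can produce true local minima~\cite[\S10.30.13]{senge}.
Results on deep linear networks~\cite{laurent,nouiehed} require dense layers.

In this work, we treat \emph{all} weights and \emph{all} losses, for a fixed architecture of finite depth.
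We show that one algebraic condition decides whether depth removes the spurious second-order critical points: the directions offered by the layers, together with their pairwise commutators, must span the whole tangent space.
Under this condition the product map also becomes open, so it creates no local minimum (Theorems~\ref{th:main} and~\ref{th:converse}).
In the terminology of~\cite{levin}, these are the properties ``$2\Rightarrow1$'' and ``local $\Rightarrow$ local''.

The role of commutators is classical in continuous-time control, under the name of Goh's condition~\cite[Ch.~20]{agrachev}.
Its proof uses arbitrarily fast oscillations around a nearly constant state.
These are not available in a network, which has finitely many layers that may each rotate by a large angle.
Our main tool is a finite-depth substitute, Lemma~\ref{lem:count}.
Its proof counts negative eigenvalues through the phase of a determinant, an idea that comes from the theory of the Maslov index (see~\cite{beschastnyi}).

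Finally, we consider dense layers with shared weights.
There, the networks that remain shallow at all widths are exactly the primitive words of the free group (Theorem~\ref{th:words}).
We deduce this from a theorem of Wilton~\cite{wilton18}.

\section{Background on groups of orthogonal matrices}
Let $G$ be a closed connected subgroup of $\SO(p)$, with Lie algebra $\fg$ and dimension $N\geq1$.
The main examples are $\SO(p)$ and the unitary group $\mathrm U(q)\subset\SO(2q)$.
All groups carry the Frobenius metric.
For $\lambda,X,Y\in\fg$ we have
\begin{equation}\label{eq:bracket}
\langle\lambda,[X,Y]\rangle=\langle[\lambda,X],Y\rangle,
\qquad \|[\lambda,X]\|\leq\|\lambda\|\,\|X\|.
\end{equation}
Indeed, if $a_1\geq a_2\geq\dots\geq0$ are the rotation speeds of $\lambda$, the operator $[\lambda,\cdot]$ has norm at most $a_1+a_2\leq(2a_1^2+2a_2^2)^{1/2}\leq\|\lambda\|$ on skew-symmetric matrices.

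The geodesics through $\Pi\in G$ are the curves $\Pi e^{tX}$ with $X\in\fg$.
A $C^2$ loss $\ell:G\to\bbR$ has an expansion
\[
\ell(\Pi e^X)=\ell(\Pi)+\langle\lambda,X\rangle+\tfrac12H(X)+o(\|X\|^2),\qquad\lambda\in\fg,
\]
where $\grad\ell(\Pi)=\Pi\lambda$ and the quadratic form $H$ is the Riemannian Hessian.
A point is \emph{second-order critical} if the gradient vanishes and the Hessian is positive semidefinite.
Riemannian gradient descent iterates $\Pi\leftarrow\Pi e^{-\eta\lambda}$, and is defined factor by factor on a product of groups.

We use the following second-order open mapping theorem~\cite[Thm.~20.3]{agrachev}.
\begin{quote}
Let $F$ be a smooth map between Euclidean spaces, defined near $0$, and let $c$ be the codimension of the image of $dF(0)$.
Suppose that for every $\lambda\neq0$ orthogonal to this image, the form $\langle\lambda,d^2F(0)[Z,Z]\rangle$ is negative definite on some $c$-dimensional subspace of $\ker dF(0)$.
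Then $F$ maps every neighborhood of $0$ onto a neighborhood of $F(0)$.
\end{quote}

\section{Deep structured orthogonal factorization}
A \emph{network} is a list $K_1,\dots,K_L$ of closed connected subgroups of $G$, with Lie algebras $\fk_1,\dots,\fk_L$.
Its weights are $W=(W_1,\dots,W_L)$ with $W_l\in K_l$, and it is trained on
\[
\cL(W)=\ell(\Phi(W)),\qquad \Phi(W)=\Pi=W_L\cdots W_1.
\]
Frozen matrices of $G$ between the layers are covered too: moving them to the left conjugates the $K_l$ and translates the loss.
We call a critical point of $\cL$ \emph{spurious} if $\grad\ell(\Pi)\neq0$.
We call a local minimum of $\cL$ spurious if $\Pi$ is not a local minimum of $\ell$.

\paragraph{Derivatives}
Put $\Pi_l=W_l\cdots W_1$, $\Pi_0=I$ and $\fh_l=\Pi_{l-1}^\top\fk_l\Pi_{l-1}$, and let $P_l$ be the orthogonal projection onto $\fh_l$.
Replace each $W_l$ by $W_le^{tX_l}$ with $X_l\in\fk_l$, and set $Z_l=\Pi_{l-1}^\top X_l\Pi_{l-1}\in\fh_l$.
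The product becomes
\begin{equation}\label{eq:bch}
\Pi e^{tZ_L}\cdots e^{tZ_1}
=\Pi\exp\Big(t\sum_lZ_l+\frac{t^2}2\sum_{l>k}[Z_l,Z_k]+O(t^3)\Big).
\end{equation}
In the isometric coordinates $Z=(Z_l)$, the differential of $\Phi$ is therefore $Z\mapsto\sum_lZ_l$, with image $D=\sum_l\fh_l$.
Moreover,
\begin{equation}\label{eq:derivatives}
\|\grad\cL\|^2=\sum_l\|P_l\lambda\|^2,\qquad
\Hess\cL(Z)=H\Big(\sum_lZ_l\Big)+Q_\lambda(Z),
\end{equation}
where
\[
Q_\lambda(Z)=\sum_{l>k}\langle\lambda,[Z_l,Z_k]\rangle.
\]
For dense layers, \eqref{eq:derivatives} gives $\|\grad\cL\|^2=L\|\grad\ell\|^2$.
For structured layers the left side can vanish on its own, and we must find negative curvature in $Q_\lambda$.

\paragraph{The bracket constant}
Consider a network with at least two layers.
For $i<j$, let $\beta_{ij}(\lambda)$ be the Frobenius norm, in orthonormal bases, of the bilinear form $\langle\lambda,[\cdot,\cdot]\rangle$ on $\fh_j\times\fh_i$.
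The \emph{bracket constant} of the network is
\begin{equation}\label{eq:gamma}
\min_{W}\ \min_{\lambda\in\fg,\ \|\lambda\|=1}\ \max_{i<j}\
\Big(\|P_i\lambda\|^2+\|P_j\lambda\|^2+\beta_{ij}(\lambda)^2\Big)^{1/2}.
\end{equation}
By compactness, it is positive exactly when the $\fh_i$ and the $[\fh_i,\fh_j]$ span $\fg$ for every $W$.
With two layers the minimum over $W$ can be dropped, because $(\fh_1,\fh_2)$ is the conjugate of $(\fk_1,\fk_2)$ by $W_1$.
The constant is then the square root of the least eigenvalue of an explicit quadratic form, and it is positive if and only if
\begin{equation}\label{eq:twostep}
\fk_1+\fk_2+[\fk_1,\fk_2]=\fg.
\end{equation}
A \emph{block} is a run of consecutive layers, regarded as a network by itself.

\begin{theorem}\label{th:main}
Suppose that the network contains $m\geq8\pi N/\gamma$ disjoint blocks, each with bracket constant at least $\gamma>0$.
Put $\mu=m\g amma^2/(8N)$.
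\begin{enumerate}
\item[(a)] For every $C^2$ loss and every $W$,
\[
\boxed{\ \|\grad\cL\|^2\geq\mu\|\grad\ell\|^2
\quad\text{or}\quad
\operatorname{eig}_{\min}(\Hess\cL)\leq-\frac{\mu}{2\pi}\|\grad\ell\|.\ }
\]
In particular, no second-order critical point is spurious.
\item[(b)] The map $\Phi$ is open and onto $G$.
For every continuous loss, $W$ is a local minimum of $\cL$ if and only if $\Pi$ is a local minimum of $\ell$.
\end{enumerate}
\end{theorem}

The constants do not depend on the loss, not even on its smoothness.
The proof rests on a lemma of linear algebra.

\paragraph{Counting negative directions}
\begin{lemma}\label{lem:count}
Let $\Omega$ be a real skew-symmetric $N\times N$ matrix of operator norm at most $1$.
Let $z_1,\dots,z_{2n}\in\bbR^N$ be unit vectors spanning a space of dimension $r$, and put
\[
\sigma_j=|z_{2j}^\top\Omega z_{2j-1}|,\qquad
q(\delta)=\sum_{s>t}\delta_s\delta_t\,z_s^\top\Omega z_t,\qquad
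\mathcal N=\Big\{\delta\in\bbR^{2n}:\sum_s\delta_sz_s=0\Big\}.
\]
For every $\eps>0$, we have $q(\delta)\leq-\eps\|\delta\|^2$ on a subspace of $\mathcal N$ of dimension at least
\[
\frac1\pi\sum_{j=1}^n\frac{\sigma_j^2}{2\eps+\sigma_j}-r.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: the phase of a matrix.}
Call a complex symmetric matrix $M$ \emph{admissible} if it is invertible and its entrywise imaginary part is positive semidefinite.
Since $\im(x^*Mx)\geq0$ for all $x$, its eigenvalues have arguments in $[0,\pi]$.
Let $\alpha(M)$ be the sum of these arguments.
The function $\alpha$ is continuous on admissible matrices, and it is an argument of $\det M$.

Suppose that a leading principal block $M_1$ is invertible, with Schur complement $M/M_1$.
Every value $y^*(M/M_1)y$ is a value $x^*Mx$, with $x$ extending $y$.
So $M_1$ and $M/M_1$ are admissible.
We claim that
\begin{equation}\label{eq:additive}
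\alpha(M)=\alpha(M_1)+\alpha(M/M_1).
\end{equation}
On the convex set $\{\im M\succ0\}$, the difference of the two sides is continuous, lies in $2\pi\mathbb Z$, and vanishes at $iI$.
It is therefore zero there.
The general case follows by using $M+i\tau I$ and letting $\tau\downarrow0$.

Suppose now that the form $\delta^\top M\delta$ is real and positive definite on a real subspace $E$.
After a real orthogonal change of basis, its restriction is a block $M_1$ with $\alpha(M_1)=0$.
Thus
\begin{equation}\label{eq:upper}
\alpha(M)\leq\pi\operatorname{codim}E.
\end{equation}

\emph{Step 2: a complex extension of $q$.}
To a list of complex unit vectors $f_s=x_s+iv_s$, with $x_s,v_s$ real, associate the symmetric matrix $M=M(f_1,f_2,\dots)$ given by
\[
M_{st}=f_s^\top v_t+\eps\mathbf 1_{s=t}\qquad(s\geq t).
\]
Its imaginary part is the Gram matrix of the $v_s$.
Since $\im(f_s^*f_t)=x_s^\top v_t-v_s^\top x_t$, expanding both sides gives, for real $\delta$,
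\begin{equation}\label{eq:form}
\delta^\top M\delta=\sum_{s>t}\delta_s\delta_t\im(f_s^*f_t)+\eps\|\delta\|^2
+\Big(\sum_s\delta_sf_s\Big)^{\!\top}\Big(\sum_s\delta_sv_s\Big).
\end{equation}
The matrix $I+i\Omega$ is Hermitian and positive semidefinite, so we may take $f_s=(I+i\Omega)^{1/2}z_s$.
These are unit vectors with $\im(f_s^*f_t)=z_s^\top\Omega z_t$.
On $\mathcal N$, the form \eqref{eq:form} equals $q(\delta)+\eps\|\delta\|^2$.

\emph{Step 3: one step of Gaussian elimination.}
Write $v=v_1$ and $u=\|v\|$.
The first pivot $S=\eps+f_1^\top v$ satisfies
\[
\im S=u^2,\qquad|S-\eps|\leq u,
\]
so it is nonzero.
Let $\theta\in[0,\pi]$ be its argument.
Define the symmetric unitary matrix
\[
U=I+(e^{-i\theta}-1)\frac{vv^\top}{u^2},
\]
with $U=I$ if $u=0$.
Since $e^{-2i\theta}-1=-2iu^2/S$, we have $U^2=I-2i\,vv^\top/S$.
For $s\geq t\geq2$, it follows that
\[
(Uf_s)^\top\im(Uf_t)=\frac{f_s^\top U^2f_t-f_s^\top\bar f_t}{2i}
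=f_s^\top v_t-\frac{(f_s^\top v)(f_t^\top v)}{S}.
\]
In other words, \emph{the Schur complement of the pivot is $M(Uf_2,Uf_3,\dots)$}.

Let $u'=\|\im(Uf_1)\|$ and $\varphi(x)=x^2/(\eps+x)$.
We claim that
\begin{equation}\label{eq:pivot}
\theta\geq\varphi(u)\qquad\text{and}\qquad\theta\geq\varphi(u').
\end{equation}
If $u=0$, then $u'=0$ and there is nothing to prove.
Otherwise,
\[
Uf_1=f_1+(e^{-i\theta}-1)(S-\eps)\frac v{u^2},
\qquad\text{so}\qquad
\im(Uf_1)=\eps\sin\theta\,\frac v{u^2}.
\]
Hence $\sin\theta=uu'/\eps$.
As $\sin\theta=u^2/|S|$, we also get $u'=\eps u/|S|$, so that $|1/u'-1/u|\leq1/\eps$.
This gives $u'\geq\eps u/(\eps+u)$ and $u\geq\eps u'/(\eps+u')$, and \eqref{eq:pivot} follows from $\theta\geq uu'/\eps$.

\emph{Step 4: summing the phases.}
Repeat Step 3 until all variables are eliminated, and denote by $\theta_s,u_s,u_s'$ the quantities at step $s$.
All pivots are nonzero, so $M$ is admissible, and $\alpha(M)=\sum_s\theta_s$ by \eqref{eq:additive}.

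Just after step $2j-1$, the vectors $f_{2j-1}$ and $f_{2j}$ have been multiplied by the same unitary matrix.
Their Hermitian product is unchanged, and their imaginary parts have norms $u'_{2j-1}$ and $u_{2j}$.
Hence $\sigma_j\leq u'_{2j-1}+u_{2j}$.
Since $\varphi$ is increasing and convex on $[0,\infty)$,
\[
\theta_{2j-1}+\theta_{2j}\geq\varphi(u'_{2j-1})+\varphi(u_{2j})
\geq2\varphi(\sigma_j/2)=\frac{\sigma_j^2}{2\eps+\sigma_j}.
\]
Finally, split $\mathcal N=E_+\oplus E_-$, where $q+\eps\|\cdot\|^2$ is positive definite on $E_+$ and nonpositive on $E_-$.
By \eqref{eq:upper}, $\alpha(M)\leq\pi\operatorname{codim}E_+=\pi(r+\dim E_-)$.
Comparing the two bounds on $\alpha(M)$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Fix $W$, and let $\lambda\in\fg$ be a unit vector with $\sum_l\|P_l\lambda\|^2<\mu$.
We prove the following claim.
\begin{quote}
There is a subspace of $\ker d\Phi(W)$, of dimension greater than $N-\dim D$, on which $Q_\lambda(Z)\leq-\frac\mu{2\pi}\|Z\|^2$.
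\end{quote}

\emph{Choosing the layers.}
The layers that precede a block conjugate all its algebras by one element of $G$, which does not affect \eqref{eq:gamma}.
So each block contains a pair $i<j$ with $\tau^2+\beta^2\geq\gamma^2$, where $\tau^2=\|P_i\lambda\|^2+\|P_j\lambda\|^2$ and $\beta=\beta_{ij}(\lambda)$.
The numbers $\tau^2$ add up to less than $\mu$.
Therefore more than $m/2$ blocks satisfy
\begin{equation}\label{eq:good}
\tau\leq\frac{\gamma}{2\sqrt N},\qquad\text{and hence}\qquad\beta\geq\frac{\sqrt3}2\gamma.
\end{equation}
We vary only the two chosen layers of each of these blocks.

\emph{Choosing the directions.}
In such a block, a singular value decomposition gives orthonormal families $a_1,\dots,a_d\in\fh_i$ and $b_1,\dots,b_d\in\fh_j$ with
\[
\langle\lambda,[b_s,a_t]\rangle=\sigma_s\mathbf 1_{s=t},\qquad\sigma_s\geq0,\qquad\sum_s\sigma_s^2=\beta^2.
\]
Put $Z_i=\sum_sx_sa_s$ and $Z_j=\sum_sy_sb_s$.
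List these vectors as $a_1,b_1,a_2,b_2,\dots$, and concatenate the lists in the order of the blocks.
This gives unit vectors $z_s$, spanning a subspace of $D$, with coefficients $\delta_s$ such that $\|\delta\|=\|Z\|$ and $\sum_s\delta_sz_s=\sum_lZ_l$.
Let $\Omega$ be the matrix of $\langle\lambda,[\cdot,\cdot]\rangle$ in an orthonormal basis of $\fg$.
Its operator norm is at most $1$ by \eqref{eq:bracket}.

We compare $Q_\lambda$ with the form $q$ of Lemma~\ref{lem:count}.
The terms that involve two different blocks agree.
Inside a block, the term for $a_s,b_s$ agrees, and the terms for $a_s,b_t$ with $s\neq t$ vanish in both forms.
So $q-Q_\lambda$ consists of the terms internal to one layer.
Since $\fh_i$ is a Lie algebra, $\langle\lambda,[a_s,a_t]\rangle=\langle[P_i\lambda,a_s],a_t\rangle$.
By Cauchy--Schwarz, \eqref{eq:bracket} and \eqref{eq:good},
\[
\Big|\sum_{s>t}x_sx_t\langle\lambda,[a_s,a_t]\rangle\Big|
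\leq\|x\|^2\Big(\sum_s\|[P_i\lambda,a_s]\|^2\Big)^{1/2}
\leq\sqrt N\,\tau\|x\|^2\leq\frac\gamma2\|x\|^2.
\]
The same holds for the $b_s$.
Thus $|q(\delta)-Q_\lambda(Z)|\leq\frac\gamma2\|\delta\|^2$.

\emph{Applying the lemma.}
Take $\eps=\mu/\pi=m\gamma^2/(8\pi N)$.
The hypothesis on $m$ says that $\eps\geq\gamma$.
Each retained block contributes
\[
\sum_s\frac{\sigma_s^2}{2\eps+\sigma_s}\geq\frac{\beta^2}{2\eps+\beta}
\geq\frac{3\gamma^2/4}{2\eps+\sqrt3\gamma/2}\geq\frac{\gamma^2}{4\eps}.
\]
The total, divided by $\pi$, exceeds $m\gamma^2/(8\pi\eps)=N$.
Lemma~\ref{lem:count} gives a subspace of the kernel, of dimension greater than $N-\dim D$, on which
$Q_\lambda(Z)\leq(-\eps+\gamma/2)\|Z\|^2\leq-\frac\eps2\|Z\|^2$.
This proves the claim.

For (a), we may assume that $\grad\ell\neq0$, and rescale $\ell$ so that $\|\lambda\|=1$.
If the first alternative fails, the claim provides a nonzero $Z$ in the kernel.
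There $\Hess\cL(Z)=Q_\lambda(Z)$ by \eqref{eq:derivatives}, which gives the second alternative.

For (b), the claim applies to every unit $\lambda\perp D$.
By \eqref{eq:bch}, in exponential coordinates, $Q_\lambda$ is the second derivative of $\Phi$ paired with $\lambda$.
The open mapping theorem shows that $\Phi$ is open at $W$.
As $W$ is arbitrary, the image of $\Phi$ is open and compact, hence equal to $G$.
The statement on local minima holds for any continuous open map.
\end{proof}

\paragraph{The condition is necessary}
\begin{theorem}\label{th:converse}
If the whole network has bracket constant $0$, there is a target $T\in\SO(p)$ for which the loss $\ell(\Pi)=\|\Pi-T\|^2$ has a spurious second-order critical point.
\end{theorem}
\begin{proof}
Choose $W$ and a unit $\lambda\in\fg$ orthogonal to all the $\fh_i$ and all the $[\fh_i,\fh_j]$.
The matrix $S=(I+\lambda^2)^{1/2}$ is symmetric, positive definite and commutes with $\lambda$.
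Hence $T=\Pi(S+\lambda)$ belongs to $\SO(p)$.
For $X\in\fg$,
\begin{equation}\label{eq:target}
\ell(\Pi e^X)=\ell(\Pi)-2\langle\lambda,X\rangle+\operatorname{tr}(SX^\top X)+O(\|X\|^3).
\end{equation}
Thus $\grad\ell(\Pi)\neq0$ and $H\geq0$.
All the $P_l\lambda$ vanish, and so does $Q_\lambda$.
By \eqref{eq:derivatives}, $W$ is second-order critical.
\end{proof}

Together, the two theorems give a dichotomy for any architecture that repeats a fixed list of layers.
If some number of repetitions has a positive bracket constant, Theorem~\ref{th:main} applies at all large depths.
Otherwise, spurious second-order critical points exist at every depth.
For two alternating groups, the failure of \eqref{eq:twostep} makes the constant vanish at every depth, as one sees at $W=(I,\dots,I)$.
Hence \textbf{for two alternating layer types, depth removes all spurious second-order critical points if and only if $\fk_1+\fk_2+[\fk_1,\fk_2]=\fg$}.

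\paragraph{Optimization}
On $\SO(p)$, the least-squares loss $\frac12\|\Pi X-Y\|^2$ equals $\ell_C(\Pi)=-\langle C,\Pi\rangle$ up to a constant, where $C=YX^\top$.

\begin{corollary}\label{cor:gd}
Assume the hypothesis of Theorem~\ref{th:main}, with $G=\SO(p)$.
For every $C$, every local minimum of $\cL$ attains $\min_G\ell_C$.
For almost every $C$ and every small enough step size, Riemannian gradient descent converges to such a minimum from almost every initialization.
\end{corollary}
\begin{proof}
At a critical point of $\ell_C$, the matrix $A=\Pi^\top C$ is symmetric and $A^2=C^\top C$.
The Hessian $X\mapsto\operatorname{tr}(AX^\top X)$ is positive semidefinite only if any two eigenvalues of $A$ have a nonnegative sum.
Then at most one eigenvalue is negative, it has the smallest modulus, and it is present exactly when $\det C<0$.
So all second-order critical points of $\ell_C$ have the same value, and are global minima.
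Theorem~\ref{th:main}(b) now gives the first statement.

If the singular values of $C$ are distinct and nonzero, $C^\top C$ has finitely many symmetric square roots, and $\ell_C$ has finitely many critical points.
Replacing $C$ by $RC$, with $R\in G$, multiplies these points by $R$.
The critical values of $\Phi$ form a null set by Sard's theorem.
By Fubini's theorem, for almost every $C$, all critical points of $\ell_C$ are therefore regular values of $\Phi$.

Fix such a $C$, and let $W$ be second-order critical for $\cL$.
Theorem~\ref{th:main}(a) gives $\lambda=0$.
Then $D=\fg$, so $H\geq0$ by \eqref{eq:derivatives}, and $W$ is a global minimum.
Every other critical point thus has a negative Hessian eigenvalue.
Since $\cL$ is analytic on a compact manifold, gradient descent with a small step converges to a critical point, by the \L ojasiewicz argument~\cite{absil}.
For a small step the iteration is also a diffeomorphism, so the initializations that converge to an unstable fixed point form a null set~\cite{lee}.
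\end{proof}

Since the loss is arbitrary, Theorem~\ref{th:main}(b) also applies inside nonlinear models.
A product of open maps is open.
Replacing any number of orthogonal weight matrices of such a model by these factorizations therefore creates no new local minimum.

\paragraph{Monarch networks}
Arrange the $p=ab$ coordinates in an $a\times b$ grid, with $a,b\geq2$.
Let $K_1=\SO(b)^a$ act within the rows and $K_2=\SO(a)^b$ within the columns.
Their alternation is the orthogonal Monarch architecture, a case of the group-and-shuffle construction~\cite{dao,gorbunov}.

Orthonormal bases of $\fk_1$ and $\fk_2$ consist of the matrices $E_{xy}=(e_xe_y^\top-e_ye_x^\top)/\sqrt2$, with $x,y$ in a common row or a common column.
A row element and a column element commute unless they share one index, and $[E_{xy},E_{yz}]=E_{xz}/\sqrt2$.
Each pair $x,z$ in different rows and different columns arises from exactly two corners $y$.
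Thus $\|P_1\lambda\|^2+\|P_2\lambda\|^2+\beta_{12}(\lambda)^2=\|\lambda\|^2$, and $\gamma=1$.
Since $N=p(p-1)/2$, Theorem~\ref{th:main} and Corollary~\ref{cor:gd} hold for every $L\geq26p^2$.

In contrast, for repeated butterfly layers with $p\geq8$, the available $E_{xy}$ are the edges of a hypercube.
At $W=(I,\dots,I)$, one commutator does not reach the pairs at distance three.
Theorem~\ref{th:converse} therefore applies at every depth.

\paragraph{Diagonal and circulant layers}
Let $G=\mathrm U(q)$ with $q\geq2$, and let $K_1$ and $K_2$ be the diagonal and the circulant unitary matrices.
Put $\zeta=e^{2\pi i/q}$, let $A=\operatorname{diag}(\zeta^j)$, and let $B$ be the cyclic shift, with $AB=\zeta BA$.
The matrices $T_{ab}=A^aB^b/\sqrt{2q}$, for $a,b$ modulo $q$, form an orthonormal basis of the complexification of $\fg$.
The complexifications of $\fk_1$ and $\fk_2$ are spanned by the $T_{a0}$ and by the $T_{0b}$, and
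\[
[T_{a0},T_{0b}]=(1-\zeta^{-ab})\,T_{ab}/\sqrt{2q}.
\]
So \eqref{eq:twostep} holds \emph{if and only if $q$ is prime}.
In that case $|1-\zeta^{-ab}|\geq4/q$ for $a,b\neq0$.
This gives $\gamma^2\geq8/q^3$, and $m\geq9q^{7/2}$ pairs of layers suffice.

\paragraph{Diagonal layers and one fixed mixer}
More generally, consider diagonal unitary layers separated by copies of one frozen matrix $V\in\mathrm U(q)$.
Any two consecutive layers are, up to their order, conjugate to $K_1$ and $K_2=VK_1V^*$.
Let $E_i$ be the coordinate projections and $F_j=VE_jV^*$.
The derivative of $|V_{ij}|^2=\operatorname{tr}(E_iF_j)$ along $e^{t\lambda}V$ is $\operatorname{tr}(\lambda[F_j,E_i])$.
So $\dim[\fk_1,\fk_2]$ is the rank of the map $V\mapsto(|V_{ij}|^2)_{ij}$, which is $(q-1)^2$ for almost every $V$~\cite{karabegov}.
Both algebras are abelian, so $[\fk_1,\fk_2]$ is orthogonal to $\fk_1+\fk_2$ by \eqref{eq:bracket}.
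The latter space has dimension $2q-1$ when $V$ has no zero entry.
Hence \eqref{eq:twostep} holds for almost every mixer, in every dimension.

\paragraph{Dependence on the bracket constant}
The factor $1/\gamma$ in the depth cannot be improved.
In $\SO(3)$, alternate the rotations about two axes that make an angle $\psi\leq\pi/2$.
Identifying the bracket with a multiple of the cross product gives $\gamma=\sin\psi/\sqrt2$.
A pair of layers changes the angle between a vector and the first axis by at most $2\psi$.
So $\Phi$ is not onto unless $m\geq\pi/(2\psi)$.

\section{Deep orthogonal factorization with shared weights}
We now take dense weights $W_1,\dots,W_k\in\SO(p)$, and allow each of them, or its transpose, to appear in several layers.
Such a network is a reduced word $w=y_1\cdots y_L$ in the free group $F$ on $x_1,\dots,x_k$, with $y_j\in\{x_i^{\pm1}\}$, and $\Phi(W)=w(W_1,\dots,W_k)$.
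The word is \emph{primitive} if it belongs to a basis of $F$.
For instance, $x_1x_2x_1$ and the untied word of~\cite{ablin} are primitive, while $x_1^2x_2^3$ is not.

Related criteria for primitivity use uniform measures on finite groups~\cite{puder} or cohomology with finite coefficients~\cite{garrido}.
We need real orthogonal coefficients.
The hard part of the next proof is supplied by two theorems of Wilton.

\begin{theorem}\label{th:words}
If $w$ is primitive, then for every $p$ a diffeomorphism of $\SO(p)^k$ turns $\Phi$ into the projection onto one factor.
Its bi-Lipschitz constant is bounded in terms of $w$ alone, and no loss has a spurious critical point.

If $w$ is not primitive, then for every $p\geq L+3$ there is $T\in\SO(p)$ such that the loss $\|\Pi-T\|^2$ has a spurious critical point.
\end{theorem}
\begin{proof}
If $w$ is primitive, complete it to a basis and evaluate that basis at $W$.
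This map and its inverse are given by fixed words, which proves the first statement.
Now let $w$ be non-primitive.
The case $w=1$ is immediate, so assume $w\neq1$.

\emph{Step 1: a singular representation.}
A \emph{cocycle} for a representation $\rho$ of $F$ on $V$ is a map $c:F\to V$ with $c(gh)=c(g)+\rho(g)c(h)$.
Its values on the generators are arbitrary.
We claim that there are a finite-dimensional orthogonal representation and a vector $v\neq0$ with
\begin{equation}\label{eq:cocycle}
\langle v,c(w)\rangle=0\quad\text{for every cocycle }c.
\end{equation}
A representation of a free factor extends to $F$, so for this claim we may assume that $w$ lies in no proper free factor.

Suppose first that $w=u^n$ with $n\geq2$.
By M.~Hall's theorem~\cite{hall}, $u$ belongs to a basis of a subgroup of finite index.
Let that subgroup act on $\bbR^2$, with $u$ rotating by $2\pi/n$, and induce the representation to $F$.
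Then $\sum_{j=0}^{n-1}\rho(u)^j$ is singular, and its image contains every $c(w)$.

Otherwise $F$ has rank at least two.
The double $\Gamma=\langle x,x'\mid w(x)=w(x')\rangle$ is then one-ended and hyperbolic (see~\cite{gordon}), and it is a limit group~\cite{baumslag}.
A one-ended hyperbolic group that splits as a graph of free groups with cyclic edge groups contains the fundamental group of a closed hyperbolic surface~\cite{wilton18}.
We may take this surface to be orientable.
Every finitely generated subgroup of a limit group is a retract of a subgroup of finite index~\cite{wilton08}.
Hence some subgroup $\Gamma_0$ of finite index has $H^2(\Gamma_0;\bbR)\neq0$.
By Shapiro's lemma, $H^2(\Gamma;V)\neq0$ for the permutation representation $V=\bbR[\Gamma/\Gamma_0]$.

This space embeds in the second cohomology of the presentation complex.
The latter is the quotient of $V$ by the values $c(w(x)w(x')^{-1})$, where $c$ runs over the cocycles of $F*F$.
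Taking $c$ to vanish on the $x_i'$ shows that the values $c(w)$ lie in a proper subspace of $V$.
This proves \eqref{eq:cocycle}.

\emph{Step 2: reducing the width.}
Put $v_j=\rho(y_1\cdots y_j)^{-1}v$ for $0\leq j\leq L$, so that $\rho(y_j)v_j=v_{j-1}$.
Expanding $c(w)$ shows that \eqref{eq:cocycle} is equivalent to
\[
\sum_{j:\,y_j=x_i}v_{j-1}=\sum_{j:\,y_j=x_i^{-1}}v_j\qquad(1\leq i\leq k).
\]
Let $U$ be the span of the $v_j$, of dimension at most $L+1$.
Each $\rho(x_i)$ restricts to an isometry from $U\cap\rho(x_i)^{-1}U$ into $U$.
Extend it to an orthogonal map of $U$.
The new representation has the same vectors $v_j$, so \eqref{eq:cocycle} still holds.
Add one coordinate to correct the determinants, then add trivial coordinates up to dimension $p$.
We obtain $W_1,\dots,W_k\in\SO(p)$ that satisfy \eqref{eq:cocycle} and fix a unit vector $e\perp v$.

\emph{Step 3: the critical point.}
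For a smooth curve $W(t)$ with $W(0)=W$, put $C(g)=\frac d{dt}g(W(t))\big|_{t=0}\,g(W)^\top$.
Since $e$ is fixed, $g\mapsto C(g)e$ is a cocycle, and so $\langle v,C(w)e\rangle=0$.
Let $\lambda$ be the normalization of $\Pi^\top(ve^\top-ev^\top)\Pi$.
Then $\Pi\lambda$ is orthogonal to the image of $d\Phi(W)$.
By \eqref{eq:target}, the target $T=\Pi((I+\lambda^2)^{1/2}+\lambda)$ makes $W$ a spurious critical point.
\end{proof}

\section*{Conclusion}
For periodic structured orthogonal networks, the span of the layers and of their commutators decides whether depth removes all spurious second-order critical points.
When it does, a finite and explicit depth also removes every spurious local minimum, for all losses at once.

Two questions are not settled here.
We do not know the optimal dependence of the depth on the width: for Monarch networks with square blocks, our bound is of order $p^2$, while counting parameters only requires order $\sqrt p$.
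Also, when the bracket constant vanishes, Theorem~\ref{th:converse} gives spurious second-order critical points, but does not decide whether there are spurious local minima.

\end{document}
```

Typographical correction: in the statement of Theorem 1, `\g amma` should read `\gamma`, so that $\mu=m\gamma^2/(8N)$.
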